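# Between Constant and $1/n$: Length-Free Rates for Best-of-N and Supervised Fine-Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the bit string generation model, we ask how fast one can learn when the reward accepts several answers and responses are arbitrarily long. We determine the exponent of convergence for every family of rewards with a fixed finite answer set. For next token classes of VC dimension $d$, the minimax risk from $n$ correct demonstrations is constant, of order $\sqrt{d\log(n/d)/n}$, or at most of order $d\log(n/d)/n$. If the learner may submit several answers, the intermediate rates are exactly $(d\log(n/d)/n)^{1-1/j}$ for an explicit integer $j$, and every $j$ occurs. Best-of-N trained on reward labels has no intermediate exponent. Each of its two regimes can coexist with each of the three regimes for demonstrations.

## 1 INTRODUCTION

A language model can be adapted to a task by showing it correct responses, or by scoring its own responses and learning to select among them. Somerstep, Raman, Subedi and Sun (2025) compare these methods for autoregressive generation of bit strings. Much of their comparison turns on whether the rate deteriorates with the response length $T$. The two rewards they work out grade either the whole string or its last bit, and each accepts exactly one answer per prompt.

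**Supervised Fine Tuning:** Many tasks accept several answers. A correct demonstration then reveals one acceptable answer and rejects none. Supervised fine-tuning (SFT) must learn from this one-sided evidence.

**Inference Time Compute:** Best-of-N (BoN) with a learned verifier (Cobbe et al., 2021) also sees rejected answers, but it can only return what the base model proposes. When an exact verifier is available at test time, a fine-tuned model can instead submit several attempts (Brown et al., 2024).

### 1.1 Main Question and Motivation

For the two rewards above, the known minimax rates leave two possibilities as $T$ grows: the risk stays of order $1/n$, or learning becomes impossible. We ask whether other rewards allow anything in between.

> **Primary Question.** As the reward varies, which rates of convergence can BoN and SFT attain uniformly in the response length, and what property of the reward decides the rate?

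## 2 PROBLEM SET UP AND RESULTS

Let $\Sigma=\{0,1\}$ and let $\mathcal F$ be a class of next token predictors $f:\Sigma^*\to\Sigma$. The string $f^{\rm AR}(x)=z\in\Sigma^T$ is defined by $z_t=f(x\circ z_1\cdots z_{t-1})$. Prompts are drawn from an unknown $P_X$. The target $f_*$ lies in $\mathcal F$, and we call $f_*^{\rm AR}(x)$ the *reference*.

**Definition 1.** A *grader* with $k$ answers and length $T$ consists of an onto map $\mathrm{ans}:\Sigma^T\to[k]$ and a map $g$ that assigns a nonempty *accepted set* $g(z)\subseteq[k]$ to each $z\in\Sigma^T$. It induces the reward
$$r_f(x,y)=\mathbf 1\{\mathrm{ans}(y)\in g(f^{\rm AR}(x))\}.$$

We refer to the grader as $g$. A *collection* is a nonempty set of nonempty subsets of $[k]$.

**Example 1.**

1. *End token reward.* There are two answers, $\mathrm{ans}(y)$ is the last bit of $y$, and $g(z)=\{\mathrm{ans}(z)\}$.
2. *Two-stage graders.* Fix a finite list of collections $\mathcal C_i$ in which every answer appears, and a large enough constant $t_0$. For $T\ge2t_0$, the first $t_0$ bits of $z$ select an index $i$, and the last $t_0$ bits select a pair $(C,a)$ with $a\in C\in\mathcal C_i$. Both selections are onto. Set $g(z)=C$ and $\mathrm{ans}(z)=a$.
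3. *The ladder.* This is the two-stage grader with $\mathcal C_i=\{\{i\},\{i,\dots,k\}\}$ for $i\in[k]$. The task is to give an upper bound on a number $i$ with which the reference opens. The end of the reference decides whether loose bounds are accepted.

The *risk* is one minus the expected reward, averaged over the training data. The symbols $\lesssim,\gtrsim,\asymp$ hide factors depending only on $k$ and, in statements about a family of graders, on that family. We assume $n\ge d\ge1$, use natural logarithms, and write
$$\varepsilon_n=\frac{d\log(en/d)}{n}.$$

### 2.1 Generation-Verification

The learner can sample from a base model $\pi_0$ that is correct with probability at least $\alpha$ on every prompt. It receives $n$ independent prompts, each with one response from $\pi_0$ and the reward of that response. It fits a score function, which need not be of the form $r_f$. At test time it returns the highest-scoring of $N$ draws from $\pi_0$.

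### 2.2 Supervised Fine Tuning

The learner receives $n$ independent pairs $(x,y)$, where $y$ comes from an arbitrary policy $\pi_{\rm SFT}$ with reward one. This is the random-response setting of Somerstep et al., without their margin assumption. We allow every learning rule, so our lower bounds are not artifacts of teacher forcing.

At test time the learner submits responses whose answers form a *list* $\Lambda\subseteq[k]$ with $|\Lambda|\le m$. It succeeds if one of them is accepted. Ordinary generation is the case $m=1$. Define
$$\mathsf R_m(g,d,n)=\sup_{\mathrm{VC}(\mathcal F)\le d}\ \inf_{\text{learner}}\ \sup_{P_X,f_*,\pi_{\rm SFT}}\ \mathbb P\big(\Lambda\cap g(f_*^{\rm AR}(x))=\emptyset\big).$$
Let $\mathcal G$ be a family of graders with $k$ answers and arbitrary lengths. Its *length-free risk* is $\sup_{g\in\mathcal G}\mathsf R_m(g,d,n)$, and similarly for BoN.

### 2.3 Summary of Findings

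In this subsection $d$ exceeds a constant depending on $k$, and $\alpha\le1/2$ is fixed. We exclude trivial families, in which each grader has a list that always succeeds.

**Theorem 1 (Informal, SFT).** Every family has a *chain number* $j\in\{1,\dots,k,\infty\}$, depending on $m$.

1. If $j<\infty$, the length-free risk is $\asymp\varepsilon_n^{\,1-1/j}$. If $j=\infty$, it is between $d/n$ and $\varepsilon_n$, up to constants.
2. For $m=1$, only $j\in\{1,2,\infty\}$ is possible.
3. If the risk with one attempt tends to zero, then the risk with $m$ attempts is $\lesssim\varepsilon_n^{\,m/(m+1)}$. The ladder attains this for every $m<k$.

**Theorem 2 (Informal, comparison).** The length-free risk of BoN is either constant or, up to logarithms, $d/n$. With $m=1$, all six combinations of regimes occur.

The following two-stage graders realize the six combinations. Semicolons separate the collections, and we suppress $d$ and logarithms.

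| Collections | BoN | SFT |
|---|---|---|
| $\{1\}$ ; $\{2\}$ | $1/n$ | $1/n$ |
| $\{1\},\{1,2\}$ ; $\{2\}$ | $1/n$ | $1/\sqrt n$ |
| $\{1\},\{1,2\}$ ; $\{2\},\{1,2\}$ | $1/n$ | $1$ |
| $\{1,3\},\{1,4\}$ ; $\{2\}$ | $1$ | $1/n$ |
| $\{1,2\},\{1,3\}$ ; $\{2\}$ | $1$ | $1/\sqrt n$ |
| $\{1\},\{2\}$ | $1$ | $1$ |

> **Answer.** The length-free exponent of BoN is $0$ or $1$. The exponent of SFT is $0$, $\frac12$ or $1$. With several attempts, the possible exponents are exactly $0,\frac12,\frac23,\frac34,\dots$ and $1$.

### 2.4 Practical implication of findings

- Reward labels can give a faster rate in $n$ than demonstrations, even when the class is well specified and every demonstration is correct. No change of fine-tuning objective closes this gap.
- Each additional verified attempt can improve the exponent of the learning curve.
- Coverage does not protect BoN from long responses. In the fourth row of the table there is an easily learned safe answer, but a base model with good coverage may never propose it.

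### 2.5 Related Work

The autoregressive model is due to Joshi et al. (2025a), who show that learning the last token from its label can cost order $dT$ samples. Exact demonstrations remove the dependence on $T$ (Hanneke, Mehalel and Moran, 2026), with optimal rate $d/n$ (Li, 2026; Altabaa et al., 2026). These works have one correct answer per prompt, and Hanneke, Mehalel and Moran name multiple correct outputs as an open direction.

Joshi et al. (2025b) learn a finite reward class $\mathcal R$ from correct demonstrations at rate $\log_{m+1}|\mathcal R|/n$. There the number of attempts affects only the constant. Chakraborty and Ma (2026) study the benefits of multiple responses further. Bounds through the size or VC dimension of the reward class do not answer our question, because both can grow with $T$.

For BoN, Hanneke, Wang and Xu (2026) characterize learnability of general reward classes by a pairwise shattering dimension. The preprint arXiv:2612.26595 studies selection from one reward bit. Our BoN theorem is an elementary autoregressive counterpart of this line of work. Our main contribution is the classification for demonstrations.

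Theorem 1 resembles the classifications of partial monitoring (Bartók et al., 2014) and apple tasting (Helmbold et al., 2000; Raman et al., 2024). In those problems the feedback depends on the learner's actions, whereas ours does not.

Our upper bound uses the information-gain and minimax-duality method (Haussler et al., 1994; Russo and Van Roy, 2016; Lattimore and Szepesvári, 2019). Our lower bound uses the second moment method for mixtures (Ingster and Suslina, 2003). Lemma 1(b) builds on the encoding ideas behind the lower bounds of Joshi et al. (2025a) and Sabato and Tishby (2012).

## 3 ANALYSIS OF BoN

Both analyses rest on one question about the grader: how many values of $f$ must be known to rule out an accepted set?

Call the strings of length less than $T$ *nodes*. For a set $V$ of nodes and $\sigma:V\to\Sigma$, let $Z_\sigma$ contain those $z\in\Sigma^T$ in which every prefix $u\in V$ is followed by the bit $\sigma(u)$. This set is nonempty. If $\sigma(u)=f(x\circ u)$ on $V$, then $f^{\rm AR}(x)\in Z_\sigma$. Write $g(Z_\sigma)=\{g(z):z\in Z_\sigma\}$.

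**Definition 2.** A set $V$ *resolves* a collection $\mathcal C$ if $\mathcal C\not\subseteq g(Z_\sigma)$ for every $\sigma:V\to\Sigma$. Let $\tau_g(\mathcal C)$ be the least size of such a set, or $\infty$ if there is none. For $B\ge1$, call $\mathcal C$ *$B$-entangled* if $\tau_g(\mathcal C)>B$.

The next lemma says that a few values of $f$ locate the accepted set within an entangled collection. Within a highly entangled collection, the accepted set can vary arbitrarily over many prompts. We say that $f$ *realizes* a map $c:X\to\mathcal C$ if $g(f^{\rm AR}(x))=c(x)$ for all $x\in X$.

**Lemma 1.**

(a) For every $B\ge1$ there is a set $V$ of at most $2^{2^k}B$ nodes such that $g(Z_\sigma)$ is $B$-entangled for all $\sigma:V\to\Sigma$.

(b) Let $\kappa=|\mathcal C|$ and suppose $\tau_g(\mathcal C)\ge(5\kappa^2R^2)^\kappa$. Let $X$ be a finite set of prompts of equal length. Any $R$ maps $X\to\mathcal C$ are realized by a class of VC dimension at most $2$ whose members vanish outside the extensions of $X$.

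For BoN only pairs matter. Let $Q(g)$ be the maximum of $1$ and the numbers $\tau_g(\{C,C'\})$, over pairs that are incomparable under inclusion.

**Theorem 3.** For every grader and every class of VC dimension at most $d$, some BoN learner has risk
$$\lesssim(1-\alpha)^N+\frac{Nd\log(enQ(g)/d)}{n}.$$
Conversely, suppose that $g$ takes two incomparable values, $d\ge2$ and $\alpha\le1/2$. Then for some such class and every $N$, every rule that returns one of the $N$ candidates has worst-case risk $\gtrsim\min\{1,\,d\log(2Q(g))/n\}$.

Take $N=\lceil\log(en)/\alpha\rceil$. For a nontrivial family and fixed $\alpha\le1/2$, the length-free risk is $d/n$ up to logarithms if $\sup_{g\in\mathcal G}Q(g)<\infty$. Otherwise it is bounded away from zero.

## 4 ANALYSIS OF SFT WITH CORRECT RESPONSES

Suppose the learner expects the demonstrated answer to range over a set $Y$. A collection $\mathcal C$ can explain all of these answers if it *covers* $Y$, meaning $Y\subseteq\bigcup\mathcal C$. Any member of $\mathcal C$ that meets $Y$ might then be the accepted set.

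**Definition 3.** Fix $g$, $B$ and $m$.

- A set $C$ is a *threat* to $Y\subseteq[k]$ if $C\cap Y\ne\emptyset$ and $C$ belongs to a $B$-entangled collection that covers $Y$.
- A list is *safe* for $Y$ if it meets every threat to $Y$.
- The *chain number* $j_m(g,B)$ is the least length $j$ of a chain $Y_1\supseteq\dots\supseteq Y_j$ such that no list of size at most $m$ is safe for all of its sets. It is $\infty$ if there is no such chain.

In a shortest such chain the sets are distinct and each has a threat. Hence each set is nonempty and covered by a $B$-entangled collection, and $j\le k$.

**Theorem 4 (Upper bound).** For every $g$ and $B\ge1$, with $j=j_m(g,B)$ and $1/\infty=0$,
$$\mathsf R_m(g,d,n)\lesssim\Big(\frac{d\log(enB/d)}{n}\Big)^{1-1/j}.$$

**Theorem 5 (Lower bound).** There are constants $d_k$ and $A_k$ such that the following hold for $n\ge d\ge d_k$.

(a) If $j=j_m(g,B)<\infty$ and $\log B\ge A_kn/d$, then $\mathsf R_m(g,d,n)\gtrsim\varepsilon_n^{\,1-1/j}$.

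(b) If no list of size at most $m$ meets every value of $g$, then $\mathsf R_m(g,d,n)\gtrsim d/n$.

For intuition, take the ladder with $k=2$. Let answer 1 be wrong on an unknown but simple region of mass $p$. Let answer 2 be wrong on a patternless set of mass $p$, and let the demonstrator say 2 whenever it can. A candidate region is refuted only by a demonstration of answer 1 inside it, which has probability about $p^2$. Both answers therefore stay risky until $n$ is about $1/p^2$.

Increasing $B$ removes threats, so $j_m(g,B)$ is nondecreasing in $B$. It takes finitely many values. Thus $\min_{g\in\mathcal G}j_m(g,B)$ is constant for all $B$ beyond some $B_0$, and we call that value $j_m(\mathcal G)$.

**Corollary 1.** Let $n\ge d\ge d_k$ and $j=j_m(\mathcal G)$. If $j<\infty$, then
$$\sup_{g\in\mathcal G}\mathsf R_m(g,d,n)\asymp\varepsilon_n^{\,1-1/j}.$$
If $j=\infty$, this supremum is either zero, or both $\gtrsim d/n$ and $\lesssim\varepsilon_n$.

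The upper bounds follow from Theorem 4 with $B=B_0$ and the fact that risks are at most one. For the lower bound with $j<\infty$, take $B\ge B_0$ with $\log B\ge A_kn/d$ and apply Theorem 5(a) to a grader attaining the minimum. For $j=\infty$ use Theorem 5(b).

## 5 SFT WITH ONE OR SEVERAL ATTEMPTS

We now determine which chain numbers occur.

**Proposition 1.** For every $g$ and $B$, we have $j_1(g,B)\in\{1,2,\infty\}$. If $j_1(g,B)\ge2$, then $j_m(g,B)\ge m+1$.

**Proposition 2.** Consider a two-stage grader, viewed as a family over all $T\ge2t_0$. Its chain number is obtained from Definition 3 by taking the subcollections of the $\mathcal C_i$ as the entangled collections. Moreover, $Q$ is bounded on the family if and only if each $\mathcal C_i$ is totally ordered by inclusion. For the ladder, $Q$ is bounded and $j_m=m+1$ for all $m<k$.

These propositions complete Theorems 1 and 2. For the ladder we can also say how long the slow rate lasts at a fixed length.

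**Theorem 6.** Let $g_T$ be the ladder of length $T$, and let $m<k$ and $n\ge d\ge d_k$. Then
$$\min\Big\{\varepsilon_n^{\frac m{m+1}},\ \frac{dT}{n\log(en/d)}\Big\}\ \lesssim\ \mathsf R_m(g_T,d,n)\ \lesssim\ \min\Big\{\varepsilon_n^{\frac m{m+1}},\ \frac{dT}n+\varepsilon_n\Big\}.$$

Up to logarithms, reaching a small risk $\epsilon$ on the ladder therefore takes $(d/\epsilon)\min\{T,\epsilon^{-1/m}\}$ demonstrations. For BoN, $d/(\alpha\epsilon)$ reward labels suffice.

## 6 DISCUSSION AND LIMITATIONS

Our rates are worst-case over classes, base models and correct demonstrators. The learners are not claimed to be efficient, and the SFT learner need not output a member of $\mathcal F$. Three questions remain.

1. When $j=\infty$, our bounds differ by a factor $\log(en/d)$. For which graders is this factor necessary?
2. Our constants grow rapidly with $k$. What rates occur when the number of answers grows with $T$?
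3. Every chain number occurs for some $m$. Which ones occur for a fixed $m\ge2$?

## A PRELIMINARIES

**Sauer's lemma.** A class of VC dimension at most $d$ has at most $(ev/d)^d$ patterns on any set of at most $v$ points, for $v\ge d$.

**Products.** If classes on disjoint domains are combined independently, the VC dimension of the result is at most the sum of their VC dimensions.

**Relative deviations** (Boucheron et al., 2005, Theorem 5.1). Consider a class of $\{0,1\}$-valued losses with growth function $\Gamma$. With probability at least $1-\delta$, every loss $\ell$ satisfies
$$P\ell-P_n\ell\le2\sqrt{P\ell\cdot\log(4\Gamma(2n)/\delta)/n}.$$
The AM–GM inequality and integration over $\delta$ give
$$\mathbb E\sup_\ell\,(P\ell-2P_n\ell)\le4\log(4e\Gamma(2n))/n.\tag{1}$$

**Hellinger distance.** We have $\|\sqrt P-\sqrt{P'}\|_2^2\le\mathrm{KL}(P\|P')$. By the triangle inequality, every event $E$ satisfies
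$$\big|\sqrt{P(E)}-\sqrt{P'(E)}\big|\le\sqrt{\mathrm{KL}(P\|P')}.\tag{2}$$

**Rare prompts.** Suppose a class realizes every map from $K$ prompts of equal length to $\mathcal C$, and vanishes outside their extensions. Choose the map uniformly at random. Give each of these prompts mass $\min\{1/K,1/(2n)\}$, and put the remaining mass on another prompt of the same length.

With probability at least $\frac12\min\{1,K/(2n)\}$, the test prompt is one of the $K$ prompts and is absent from the training set. Suppose the feedback at each prompt depends only on that prompt's accepted set. Then, on this event, the test prompt's accepted set is uniform on $\mathcal C$ given the data.

## B BoN PROOFS

### B.1 Proof of Lemma 1

(a) For each collection that is not $B$-entangled, choose a resolving set of size at most $B$. Let $V$ be their union. A superset of a resolving set is resolving. If $g(Z_\sigma)$ were not $B$-entangled, then $V$ would resolve it, which would give $g(Z_\sigma)\not\subseteq g(Z_\sigma)$.

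(b) View $\Sigma^T$ as the leaves of a binary tree, with $z$ colored by $g(z)$. A *program* for $\mathcal C$ is a family of bit labelings $\sigma_{i,C}$ of the nodes, for $i\in[R]$ and $C\in\mathcal C$, with two properties:

- Following $\sigma_{i,C}$ from the root leads to a leaf of color $C$.
- Each node $u$ has an index $i(u)$ such that $\sigma_{i,C}(u)$ is constant over all $(i,C)$ with $i<i(u)$, and constant over all $(i,C)$ with $i>i(u)$.

*A program suffices.* Given maps $c_1,\dots,c_R$, put $f_i(x\circ u)=\sigma_{i,c_i(x)}(u)$, and let $f_i=0$ elsewhere. Then $f_i$ realizes $c_i$. At any string, the sequence $f_1,\dots,f_R$ changes value at most twice. Three strings therefore receive at most seven patterns, so the VC dimension is at most $2$.

It remains to show that if $\mathcal C$ has no program, then
$$1+2\tau_g(\mathcal C)\le(5\kappa^2R^2)^\kappa.\tag{3}$$
We use induction on $\kappa$, over trees of all depths. If some color of $\mathcal C$ is absent, then $\tau_g(\mathcal C)=0$. This settles $\kappa=1$, since a single color that is present has a constant program.

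Let $\kappa\ge2$, with all colors present. Call a vertex *full* if every color of $\mathcal C$ occurs below it. The full vertices form a rooted subtree $U$ consisting of nodes.

*The tree $U$ has fewer than $R$ leaves.* Otherwise, list $R$ of them as $u_1,\dots,u_R$ in lexicographic order. At a proper ancestor $v$ of any of them, let $\sigma_{i,C}(v)=1$ exactly when $u_i\ge v\circ1$ lexicographically. In the subtree of $u_i$, let $\sigma_{i,C}$ lead to color $C$. Set all other labels to $0$. This is a program.

*A first set of queries.* Call a node of $U$ a *$C$-exit* if it has exactly one full child and $C$ occurs in the subtree of its other child. Let $V_0$ contain:

- the leaves and branching nodes of $U$;
- for each root-to-leaf path of $U$ and each $C\in\mathcal C$, the first $\kappa R$ $C$-exits on that path, or all of them if there are fewer.

Then $|V_0|\le2R+\kappa^2R^2\le2\kappa^2R^2$.

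*Recursion.* Let $w$ be a non-full child of a node of $V_0$. Let $\mathcal A_w$ contain those $C\in\mathcal C$ for which some proper ancestor of $w$ outside $V_0$ is a $C$-exit. Such an ancestor is preceded by $\kappa R$ other $C$-exits. We can therefore greedily choose distinct $C$-exits $v_{i,C}$ above the parent of $w$, for $i\in[R]$ and $C\in\mathcal A_w$.

We claim that $\mathcal C\setminus\mathcal A_w$ is nonempty and has no program in the subtree of $w$. Otherwise we obtain a program for $\mathcal C$ as follows.

- Along the path to $w$, all labelings point toward $w$, except that $\sigma_{i,C}$ leaves the path at $v_{i,C}$ when $C\in\mathcal A_w$.
- In the subtree hanging off $v_{i,C}$, all labelings agree and lead to color $C$.
- In the subtree of $w$, use the assumed program. For $C\in\mathcal A_w$, copy $\sigma_{i,C_0}$ for one fixed $C_0\in\mathcal C\setminus\mathcal A_w$, or use zeros if there is no such $C_0$.
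- All remaining labels are $0$.

This proves the claim.

If $\mathcal A_w\ne\emptyset$, induction gives a set $V_w$ that resolves $\mathcal C\setminus\mathcal A_w$ in the subtree of $w$, with $1+2|V_w|\le(5\kappa^2R^2)^{\kappa-1}$. If $\mathcal A_w=\emptyset$, then $V_w=\emptyset$ does so, because $w$ is not full.

*The union $V=V_0\cup\bigcup_wV_w$ resolves $\mathcal C$.* Given $\sigma:V\to\Sigma$, walk down from the root. Follow $\sigma$ at nodes of $V_0$, and move to the full child at other nodes. The walk leaves $U$ at some $w$ as above.

A leaf of $Z_\sigma$ outside the subtree of $w$ departs from the walk at a node outside $V_0$. Its color therefore lies in $\mathcal A_w$ or outside $\mathcal C$. Inside the subtree of $w$, the set $V_w$ excludes some color of $\mathcal C\setminus\mathcal A_w$. That color is missing from $g(Z_\sigma)$.

There are at most $2|V_0|$ vertices $w$. Hence
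$$1+2|V|\le1+4\kappa^2R^2(5\kappa^2R^2)^{\kappa-1}\le(5\kappa^2R^2)^\kappa,$$
which is (3). ∎

### B.2 Proof of Theorem 3

*Upper bound.* Let $V$ be the union of smallest resolving sets for all incomparable pairs, so that $|V|\le4^kQ(g)$. Let $\mathcal C_f(x)=g(Z_\sigma)$, where $\sigma(u)=f(x\circ u)$ on $V$. This collection is totally ordered by inclusion and contains $g(f^{\rm AR}(x))$.

Define the $f$-score of $y$ as the number of members of $\mathcal C_f(x)$ that contain $\mathrm{ans}(y)$. Break ties among candidates by position. The $f_*$-score ranks every correct response strictly above every incorrect one, so its BoN risk is at most $(1-\alpha)^N$.

At each training prompt, draw $N-1$ unlabeled responses and insert the labeled one at a uniformly random position. Let $\ell_f=1$ if the $f$-score selects that position and its label is $0$, and let $\ell_f=0$ otherwise. Then $N\cdot P\ell_f$ is exactly the BoN risk of the $f$-score.

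The loss depends on $f$ only through its values on $x\circ V$. Hence $\Gamma(2n)\le(2en4^kQ(g)/d)^d$. If $\hat f$ minimizes $P_n\ell_f$, then (1) gives
$$\mathbb E\,P\ell_{\hat f}\le2P\ell_{f_*}+4\log(4e\Gamma(2n))/n.$$
Multiplying by $N$ proves the bound.

*Lower bound.* Take an incomparable pair $\{C,C'\}$ attaining $Q(g)$. There is a class of VC dimension at most $2$ that realizes all maps from $b\gtrsim\log(2Q(g))$ prompts to $\{C,C'\}$. For large $Q(g)$ this is Lemma 1(b) with $R=2^b$. Otherwise take $b=1$ and two functions. Form the product of $\lfloor d/2\rfloor$ copies on disjoint prompts.

On these prompts, let $\pi_0$ be uniform on two fixed responses, with answers in $C\setminus C'$ and $C'\setminus C$. On all other prompts let it give a correct response. It has coverage $1/2$, and its draws on the support of $P_X$ reveal nothing about the target. At an unseen prompt, any selected candidate is wrong with probability $1/2$. The rare prompts argument finishes the proof. ∎

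## C SFT PROOFS

### C.1 Upper Bound

We first bound the error of one prediction by the information in one demonstration.

**Lemma 2.** Let $j=j_m(g,B)\ge2$. Let $(\mathcal C,C,a)$ be random, with $\mathcal C$ a $B$-entangled collection and $a\in C\in\mathcal C$. Then some fixed list $\Lambda$ of size at most $m$ satisfies
$$\mathbb P(\Lambda\cap C=\emptyset)\le4k^2\,I(\mathcal C;a)^{1-1/j}.$$

*Proof.* The bound is trivial if $I(\mathcal C;a)>1$. There are finitely many lists, so it is enough to prove the bound with $I(\mathcal C;a)$ replaced by an arbitrary $\delta\in(0,1]$ with $\delta\ge I(\mathcal C;a)$.

Let $\mu$ and $\nu$ be the laws of $\mathcal C$ and $a$. By (2),
$$(\mu\otimes\nu)\big(a\notin\textstyle\bigcup\mathcal C\big)\le\delta.\tag{4}$$
Given $\Lambda$, call $(\mathcal C,a)$ *bad* if some member of $\mathcal C$ contains $a$ and misses $\Lambda$. Again by (2),
$$\mathbb P(\Lambda\cap C=\emptyset)\le\mathbb P(\text{bad})\le2(\mu\otimes\nu)(\text{bad})+2\delta.\tag{5}$$
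If $\Lambda$ is safe for $Y$ and $\mathcal C$ covers $Y$, then every bad pair $(\mathcal C,a)$ has $a\notin Y$.

*Case $j<\infty$.* Put $p=\delta^{1/j}$ and
$$Y_i=\{a:\nu(a)\ge p^{j-i}\},\qquad 1\le i\le j-1.$$
This chain has fewer than $j$ sets, so some list $\Lambda$ is safe for all of them.

Let $\iota(\mathcal C)$ be the least $i$ such that $\mathcal C$ covers $Y_i$, or $j$ if there is none. If $\iota(\mathcal C)>i$, then $\bigcup\mathcal C$ omits an answer of mass at least $p^{j-i}$. So (4) gives $\mu(\iota>i)\le p^i$. Also $\nu([k]\setminus Y_i)\le kp^{j-i}$. Therefore
$$(\mu\otimes\nu)(\text{bad})\le\sum_{i=1}^{j-1}p^{i-1}\cdot kp^{j-i}+p^{j-1}\le k^2\delta^{1-1/j}.$$

*Case $j=\infty$.* Order the answers by decreasing $\nu$-mass, and choose $\Lambda$ safe for all initial segments. If $\mathcal C$ covers $[k]$, it is in no bad pair. Otherwise let $a_{\mathcal C}$ be the first answer outside $\bigcup\mathcal C$. Every bad pair $(\mathcal C,a)$ has $\nu(a)\le\nu(a_{\mathcal C})$. So (4) gives $(\mu\otimes\nu)(\text{bad})\le k\delta$.

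In both cases (5) completes the proof. ∎

**Proof of Theorem 4.** The case $j=1$ is trivial, so let $j\ge2$. Fix prompts $x_1,\dots,x_{n+1}$, known to the learner, and consider the following game.

An adversary chooses $f\in\mathcal F$ and answers $a_t\in C_t:=g(f^{\rm AR}(x_t))$. In round $t$, the learner sees $a_1,\dots,a_{t-1}$, chooses $\Lambda_t$, and pays $\mathbf 1\{\Lambda_t\cap C_t=\emptyset\}$. Only finitely many values of $f$ matter, so the game is finite.

Take $V$ from Lemma 1(a). Let $\mathcal C_t=g(Z_{\sigma_t})$, where $\sigma_t(u)=f(x_t\circ u)$ on $V$. Then $\mathcal C_t$ is $B$-entangled and contains $C_t$. By Sauer's lemma, $S=(\mathcal C_1,\dots,\mathcal C_{n+1})$ takes at most $e^H$ values, with $H\lesssim d\log(enB/d)$.

For any mixed strategy of the adversary, the chain rule gives
$$\sum_tI(\mathcal C_t;a_t\mid a_{<t})\le\sum_tI(S;a_t\mid a_{<t})\le H.$$
Apply Lemma 2 to the posterior in each round. By Jensen's inequality, the expected loss per round is at most
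$$4k^2\big(H/(n+1)\big)^{1-1/j}.$$
By the minimax theorem, one randomized strategy of the learner achieves this against every choice of $f$ and answers. Fix such a strategy for every tuple of prompts.

Given $n$ training examples, insert the test prompt at a uniformly random position $t\in[n+1]$. Run the strategy for the resulting tuple on the demonstrated answers before position $t$, and output $\Lambda_t$.

For the analysis, attach an unseen demonstration to the test prompt. The resulting $n+1$ examples are i.i.d. and independent of $t$. The risk is therefore the expected loss per round. ∎

### C.2 Lower Bounds

**Proof of Theorem 5(b).** Let $\mathcal C$ be the set of values of $g$. On one prompt, fewer than $2^k$ functions realize all of $\mathcal C$, so they form a class of VC dimension at most $k$. Take the product over $\lfloor d/k\rfloor$ prompts, and demonstrate a fixed correct response for each accepted set. Every list misses a uniform member of $\mathcal C$ with probability at least $2^{-k}$. The rare prompts argument gives the bound. ∎

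**Proof of Theorem 5(a).** Let $Y_1\supsetneq\dots\supsetneq Y_j$ be a shortest chain with no common safe list. Let $D\ge16k$ be an integer, let $q\ge2$ be a power of two, and put $p=1/q$. We choose $D$ in Step 1 and $q$ in Step 5. Let $P_X$ be uniform on $M=2n$ prompts $x_1,\dots,x_M$ of equal length.

*Step 1: the class.* Split the prompts into $D$ blocks of size at most $b=\lceil M/D\rceil$. Assume for now that
$$B\ge\big(5\cdot4^{k(b+1)}\big)^{2^k}.\tag{6}$$
For each $B$-entangled $\mathcal C$, apply Lemma 1(b) with $R=2^{kb}$ to each block, and take the product over blocks. This class has VC dimension at most $2D$ and realizes every map from the prompts to $\mathcal C$. Let $\mathcal F_0$ be the union of these classes over $\mathcal C$.

Give each prompt $x_s$ a feature $\xi_s\in\mathbb F_q^D$. Let $h=(h_1,\dots,h_{j-1})$ be a tuple of linearly independent linear functionals on $\mathbb F_q^D$. Define the *level* $\ell_h(\xi)$ as the least $i$ with $h_i(\xi)\ne0$, or $j$ if there is none.

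Let $\mathcal F_\xi$ consist of the functions
$$f(x_s\circ u)=f_{\ell_h(\xi_s)}(x_s\circ u),$$
over all such $h$ and all $f_1,\dots,f_j\in\mathcal F_0$, with $f=0$ elsewhere.

Kernels of linear functionals have VC dimension at most $D$, because a set that they shatter is linearly independent. So on $v\ge2D$ strings, $\mathcal F_\xi$ has at most $2^{k2^k}(ev/(2D))^{4kD}$ patterns. It follows that $\mathrm{VC}(\mathcal F_\xi)\le A'_kD$ for a constant $A'_k\ge1$.

Set $D=\lfloor d/A'_k\rfloor$ and $d_k=16kA'_k$. Then $b\lesssim n/d$, so (6) holds when $A_k$ is large enough.

*Step 2: the demonstrations.* Give each $a\in Y_1$ the weight $p^{j-l}$, where $l$ is the largest index with $a\in Y_l$. Let $\nu_i$ be the distribution on $Y_i$ proportional to these weights. The total weight of $Y_i$ lies in $[1,k]$, and that of $Y_1\setminus Y_i$ is at most $kp^{j-i+1}$. Hence
$$\nu_i(a)\ge\frac{p^{j-i}}k\quad(a\in Y_i),\qquad \chi^2(\nu_i\|\nu_1)=\frac{\nu_1(Y_1\setminus Y_i)}{\nu_1(Y_i)}\le kp^{j-i+1}.\tag{7}$$

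Draw $h$ and $\xi_1,\dots,\xi_M$ uniformly and independently, and write $\ell_s=\ell_h(\xi_s)$. For every $h$, the probability $\mu_i$ of level $i$ is the same, and
$$p^{i-1}/2\le\mu_i\le p^{i-1}.$$
Given the levels, draw $a_s\sim\nu_{\ell_s}$ independently. At $x_s$, the demonstrator always gives a fixed response with answer $a_s$, which depends only on $a_s$. In Step 4 we choose a target that makes these demonstrations correct.

Fix an arbitrary learner for each class $\mathcal F_\xi$. It is enough to bound its risk from below on average over this construction.

*Step 3: the data hide the level of the test prompt.* Let $\bar\nu=\sum_i\mu_i\nu_i$, so that $\bar\nu\ge\nu_1/2$. Let $\mathbb P_0$ be the law under which the $\xi_s$ are uniform and the $a_s$ have law $\bar\nu$, all independently. Given $h$, the likelihood ratio of one pair is
$$L_h(\xi,a)=\nu_{\ell_h(\xi)}(a)/\bar\nu(a).$$
A mean minimizes squared deviation, so (7) gives
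$$\mathbb E_0L_h^2-1=\sum_{i,a}\mu_i\frac{(\nu_i(a)-\bar\nu(a))^2}{\bar\nu(a)}\le2\sum_i\mu_i\,\chi^2(\nu_i\|\nu_1)\le2k^2p^j.$$

Let $h'$ be an independent copy of $h$. If the $2(j-1)$ functionals in $h$ and $h'$ are linearly independent, then $\ell_h(\xi)$ and $\ell_{h'}(\xi)$ are independent, and $\mathbb E_0L_hL_{h'}=1$.

Each nonzero combination of $h'$ is a uniform nonzero functional. By a union bound, linear dependence has probability at most $q^{2(j-1)-D}\le q^{2k-D}$. In that case, Cauchy–Schwarz gives $\mathbb E_0L_hL_{h'}\le1+2k^2p^j$.

Fix a test index $t$ and a level $i$, and define
$$W=\mathbb E_h\Big[\mathbf 1\{\ell_h(\xi_t)=i\}\prod_{s\ne t}L_h(\xi_s,a_s)\Big].$$
Then $\mathbb E_0W=\mu_i$. Expanding the square over $h,h'$ gives
$$\mathrm{Var}_0(W)\le q^{2k-D}\exp(2k^2p^jM).$$
Suppose that
$$q^j\log q\ge\lambda:=4k^2M/D.\tag{8}$$
Then $\mathrm{Var}_0(W)\le q^{2k-D/2}\le q^{-6k}$. Since $\mu_i\ge q^{-k}$, we get $\mathbb E_0|W-\mu_i|\le2^{-k-1}\mu_i$.

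Consequently, for every randomized function $\hat\Lambda$ of $(\xi_1,\dots,\xi_M,(a_s)_{s\ne t})$ and every list $\Lambda$,
$$\mathbb P(\ell_t=i,\hat\Lambda=\Lambda)=\mathbb E_0\big[W\mathbf 1\{\hat\Lambda=\Lambda\}\big]\ge\mu_i\big(\mathbb P_0(\hat\Lambda=\Lambda)-2^{-k-1}\big).\tag{9}$$

*Step 4: the target.* Let $E$ be the event that the test prompt is absent from the training set. It has probability at least $1/2$ and depends only on the sampled indices. Given any indices in $E$, the learner's output $\hat\Lambda$ has the form required in (9).

Choose a list $\Lambda$ with $\mathbb P_0(\hat\Lambda=\Lambda\mid E)\ge2^{-k}$. It is unsafe for some $Y_i$. Thus there are a $B$-entangled $\mathcal C_i$ covering $Y_i$, a set $C^\dagger\in\mathcal C_i$ disjoint from $\Lambda$, and an answer $a^\dagger\in C^\dagger\cap Y_i$.

For each $l\ne i$, choose any $B$-entangled $\mathcal C_l$ covering $Y_l$. For all $l$ and $a\in Y_l$, choose $C(l,a)\in\mathcal C_l$ containing $a$, with $C(i,a^\dagger)=C^\dagger$. By Step 1, some $f_*\in\mathcal F_\xi$ realizes $x_s\mapsto C(\ell_s,a_s)$. All demonstrations are correct for this target, and these choices do not change the law of the data.

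The learner fails whenever $\ell_t=i$, $a_t=a^\dagger$ and $\hat\Lambda=\Lambda$. On $E$, the answer $a_t$ is independent of $\hat\Lambda$ given $\ell_t$. Averaging (9) over the indices shows that, conditionally on $E$, this failure event has probability at least
$$2^{-k-1}\mu_i\,\nu_i(a^\dagger)\ge\frac{2^{-k-2}}k\,p^{j-1}.\tag{10}$$

*Step 5: the choice of $q$.* Take the least power of two $q\ge2$ satisfying (8). Note that $1\le\lambda\asymp n/d$. Condition (8) gives $\lambda\le q^{k+1}$, so $\log q\gtrsim\log(e\lambda)$. Minimality gives $q^j\log q\lesssim\lambda$. Hence
$$p^j\gtrsim\log(e\lambda)/\lambda\asymp\varepsilon_n,$$
and (10) proves the theorem. ∎

## D PROOFS FOR SFT WITH ONE OR SEVERAL ATTEMPTS

**Proof of Proposition 1.** If $j_1\ge2$, every set has a safe answer. Any $m$ sets then have a common safe list of size at most $m$, so $j_m\ge m+1$.

Now suppose $3\le j_1<\infty$. Take a shortest chain $Y_1\supsetneq\dots\supsetneq Y_j$ with no common safe answer. Let $Y^+$ be the intersection of the sets $\bigcup\mathcal C$, over all $B$-entangled $\mathcal C$ that cover $Y_j$. Since $j_1\ge3$, there is an answer $a$ safe for $Y^+$, and for each $i$ there is an answer $a_i$ safe for both $Y_i$ and $Y_j$.

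Every $B$-entangled collection covering $Y_j$ contains a threat to $Y_j$, and that threat contains $a_i$. Hence $a_i\in Y^+$.

Let $C$ be a threat to $Y_i$, witnessed by $\mathcal C$. Then $\mathcal C$ covers $Y_j$, so it covers $Y^+$. Also $a_i\in C\cap Y^+$. Thus $C$ is a threat to $Y^+$, and $a\in C$. So $a$ is safe for the whole chain, a contradiction. ∎

**Proof of Proposition 2.** The nodes of depth less than $t_0$ determine the index $i$. They therefore resolve every collection that is contained in no $\mathcal C_i$, and such a collection has $\tau_g<2^{t_0}$.

Now let $\mathcal C\subseteq\mathcal C_i$. There are at least $2^{T-2t_0}$ nodes of depth $T-t_0$ whose subtrees contain every color of $\mathcal C$. A smaller set $V$ misses one of these subtrees entirely. If $\sigma$ points toward that subtree, then $\mathcal C\subseteq g(Z_\sigma)$. So $\tau_g(\mathcal C)\ge2^{T-2t_0}$. These two bounds prove the claims about the chain number and about $Q$.

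For the ladder, each $\mathcal C_i$ is totally ordered. If $l=\min Y$, the threats to $Y$ are $\{l\}$ and the sets $\{i,\dots,k\}$ with $i\le l$. Thus a list is safe for $Y$ exactly when it contains $\min Y$. Any $m$ sets have a common safe list, while the chain $Y_i=\{i,\dots,k\}$, $1\le i\le m+1$, has none. ∎

**The table.** The BoN column follows from Proposition 2 and Theorem 3. For the SFT column:

- In rows 1 and 4, the two collections have disjoint unions and each has a common answer. The nonempty covered sets of a chain all lie in one union, so $j_1=\infty$.
- Row 2 is the ladder with $k=2$, so $j_1=2$.
- In rows 3 and 6, both $\{1\}$ and $\{2\}$ are threats to $\{1,2\}$, so $j_1=1$.
- In row 5, answer 2 is safe for $\{2\}$ and answer 1 is safe for every other set. The chain $\{1,2\}\supset\{2\}$ has the disjoint threats $\{1,3\}$ and $\{2\}$, so $j_1=2$.

**Proof of Theorem 6.** *Upper bound.* Theorem 4 with $B=2^{t_0}$ gives the first term. With $B=2^T$, only one-element collections are entangled, because querying all nodes determines the reference. Every threat to $Y$ then contains $Y$. Any element of the smallest nonempty set in a chain is safe for the whole chain, so $j_m=\infty$. Theorem 4 now gives the second term.

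*Lower bound.* We modify the proof of Theorem 5(a), with $j=m+1$ and $Y_i=\{i,\dots,k\}$. Build $\mathcal F_0$ from the ladder collections only, and let $q$ be any power of two satisfying (8).

The list $\Lambda$ in Step 4 omits some $i\le j$. Take $a^\dagger=i$ and $C(i,i)=\{i\}$, and let $C(l,a)=\{l,\dots,k\}$ for all other pairs. Call $x_s$ *strict* if $\ell_s=a_s=i$. Given $h$, the prompts are strict independently, each with probability $\rho=\mu_i\nu_i(i)$, and $p^m/(2k)\le\rho\le p^m$.

Let $K=\lceil2^{k+2}bp^m\rceil$. In any block with more than $K$ strict prompts, change every accepted set to $\{\ell_s,\dots,k\}$. The demonstrations remain correct and their law is unchanged.

By Markov's inequality, the probability that the test prompt is strict and its block is changed is at most $\rho\cdot b\rho/K\le2^{-k-2}\rho$. This also holds conditionally on $E$. Subtracting it from the left side of (10) leaves risk $\gtrsim p^m$.

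For each collection $\mathcal C_l$, a block now only needs the maps that differ from $\{l,\dots,k\}$ on at most $K$ prompts. So we may take $R=(b+1)^K$, and
$$\log R\lesssim(1+np^m/d)\log(en/d).$$
Since $\tau_g(\mathcal C_l)\ge2^{T-2t_0}$, there is a constant $A$ such that Lemma 1(b) applies whenever
$$A(1+np^m/d)\log(en/d)\le T.$$
This condition replaces (6).

If $T\le2A\log(en/d)$, the claimed bound follows from Theorem 5(b). Otherwise, choose the least power of two $q$ that satisfies both (8) and
$$p^m\le\frac{dT}{2An\log(en/d)}.$$
Lemma 1(b) then applies. By minimality and Step 5,
$$p^m\gtrsim\min\Big\{\varepsilon_n^{\frac m{m+1}},\ \frac{dT}{n\log(en/d)}\Big\},$$
which proves the lower bound. ∎
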